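# A SQUARE-ROOT LAW FOR SUM-OF-PRODUCTS COMPOSITION OF CONJUNCTIVE TASKS IN LIFELONG REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lifelong agent that uses logical composition solves a new task by writing it as a sum of products of learned tasks, and this expression also serves as an explanation. We ask how many tasks must be learned if the expression has to be short. We study agents whose libraries contain only tasks presented to them, in the favourable case where every task is a single conjunction over $m$ fixed base tasks. Expressions may have any fixed error $\epsilon\in(0,1/2)$ under a distribution on goals. For a budget of $t$ product terms, with $t$ between a constant and $2^{\sqrt m}$, we show that the worst-case number of learned tasks is exponential in $m/\log^2 t$, up to a factor $O(\log\log t)$ in the exponent. For a library of $m^a$ tasks, with $a\ge3$ fixed, the worst-case number of terms is $2^{\Theta(\sqrt m)}$. We also construct a distribution of conjunctive tasks, with $n$ goals and $O(\log^3 n)$ base tasks, over which logical composition generalises after $O(\log n)$ tasks with high probability. Yet for each of its tasks, a sum of products of all the others needs $\Omega(n/\log n)$ literals to beat guessing by a constant margin. The form of the expression matters: products of sums avoid this growth for conjunctive tasks.

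## 1 INTRODUCTION

Reinforcement learning (RL) agents are expensive to train, so an agent that faces many tasks in one environment should reuse what it has learned. In lifelong RL (Thrun, 1996; Abel et al., 2018), tasks arrive one at a time and the agent builds a library of skills as it goes. Ideally the library stays small, and the agent can say briefly how each new task relates to the old ones.

Logical composition appears to offer both. Nangue Tasse et al. (2020) showed that the value functions of goal-reaching tasks can be combined with Boolean operators. Their later algorithm, SOPGOL (Nangue Tasse et al., 2022), writes each new task as a sum of products of the tasks in its library, and learns a skill only when this is impossible. With $n$ goals it never learns more than $n$ tasks, and as few as $\lceil\log n\rceil$ can span the task space. The authors present the resulting expressions as interpretable, and observe that sampled tasks produce a library almost as small as a designed one. However, their bounds count only tasks. An expression may contain one term for each desirable goal, in which case it explains no more than a list of those goals.

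In this work, we determine how far these guarantees can be extended to short expressions. Most tasks have no short expression over a small library, by counting, so we consider tasks that do have one. We take the simplest case, in which every task is a conjunction such as "yellow and box" over $m$ underlying base tasks. An agent that had been given the base tasks would need one term per task. The lifelong agent has only the tasks that it happened to receive.

We first show that this difference can be almost as large as possible. On one distribution, SOPGOL generalises after $O(\log n)$ tasks, but its unsimplified expressions are within a factor $O(\log^2n)$ of the shortest useful ones. We then give nearly matching upper and lower bounds on the number of tasks that must be learned under a budget of $t$ terms. The upper bound holds for every sequence of conjunctive tasks and does not depend on the number of goals. For a fixed error and a polynomial library of at least $m^3$ tasks, the bounds meet at $t=2^{\Theta(\sqrt m)}$.

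## 2 BACKGROUND

We use the setting of Nangue Tasse et al. (2022). All tasks share a state space, an action space, dynamics, a discount factor $\gamma\in(0,1)$, a finite set $\mathcal G$ of terminal goals, and the rewards outside $\mathcal G$. A task pays $r_{\text{MAX}}$ at its desirable goals and $r_{\text{MIN}}$ at the others. We identify a task with its set $T\subseteq\mathcal G$ of desirable goals, and write $r_\Delta=r_{\text{MAX}}-r_{\text{MIN}}$. Logarithms are to base 2.

### 2.1 Logical composition

The skill for a task $T$ is its extended value function $\bar Q^*_T(s,g,a)$. This is the optimal action-value function when every goal other than $g$ pays $r_{\text{MIN}}$. Disjunction and conjunction of skills are the pointwise maximum and minimum. Negation exchanges the values of the tasks $\mathcal G$ and $\varnothing$.

A Boolean expression $\phi$ over a library of tasks denotes a set of goals $T_\phi$. Evaluating $\phi$ on the corresponding skills and acting greedily over $g$ and $a$ gives a policy $\pi_\phi$. We use two results of Nangue Tasse et al. (2022, Proposition 2 and Lemma 6):

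- Evaluating $\phi$ on exact skills gives $\bar Q^*_{T_\phi}$.
- If the dynamics are deterministic, then $\pi_\phi$ is optimal for $T_\phi$.

Throughout, skills and goal sets are learned exactly. SOPGOL then learns a task precisely when it is not a Boolean combination of the library.

**Definition 1.** *A literal is a library task or its negation. A term is a conjunction of literals, and a sum of products (SOP) is a disjunction of terms. The empty term denotes $\mathcal G$ and the empty disjunction denotes $\varnothing$. Given a probability distribution $\mu$ on $\mathcal G$, the error of an expression $\phi$ on a task $T$ is*
$$\operatorname{err}(\phi,T):=\mu(T\,\triangle\,T_\phi).$$

## 3 LIFELONG TRANSFER WITH SHORT EXPRESSIONS

### 3.1 The lifelong problem with a budget

**Definition 2.** *Fix base tasks $B_1,\dots,B_m\subseteq\mathcal G$. A task is conjunctive if it equals $T_A:=\bigcap_{i\in A}B_i$ for some $A\subseteq[m]$.*

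The base tasks are arbitrary sets, and need never be presented to the agent. Conjunctions with negated base tasks are covered by doubling $m$.

**Definition 3.** *The lifelong problem with budget $t\ge1$ and tolerance $\epsilon$ starts from an empty library and repeats the following steps:*

1. *The agent receives a conjunctive task $T$.*
2. *It may learn $T$ and add it to the library.*
3. *It outputs an SOP over the library with at most $t$ terms and error at most $\epsilon$ on $T$.*

Call a sequence of tasks *hard* if no member has such an SOP over its predecessors. Let $N_\epsilon(m,t)$ be the greatest length of a hard sequence, over all $\mathcal G$, $\mu$ and $B_1,\dots,B_m$.

This is exactly the number of tasks that the best agent learns in the worst case. Every agent must learn all members of a hard sequence. Conversely, if an agent learns only when no suitable SOP exists, then the tasks it learns form a hard sequence. That agent needs to know $\mu$, but not the base tasks. We place no limit on its computation.

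### 3.2 From expressions to policies

Given an initial state distribution, define the *loss* of $\phi$ on $T$ as $\mathbb E[V^*_T(s_0)-V^{\pi_\phi}_T(s_0)]$. The following result converts bounds on the error into bounds on the loss. All proofs are in Appendix A.

**Proposition 1.**

*(i) For every $\mathcal G$ and $\mu$, there is a deterministic environment with two actions, rewards in $[0,1]$ and a random initial state in which every expression $\phi$ has loss $\frac\gamma2\operatorname{err}(\phi,T)$ on every task $T$.*

*(ii) Consider a deterministic environment in which between $1$ and $\kappa$ goals are reachable from each initial state. Let $\mu(g)$ be proportional to the probability that $g$ is reachable. If $T_\phi\subseteq T$, then the loss is at most $\kappa\, r_\Delta\operatorname{err}(\phi,T)$.*

In the environment of part (i), the agent is shown one object and decides whether to pick it up. An error of $1/2$ corresponds to deciding by a coin toss. Part (ii) applies with $\kappa=5$ to the PickUpObj domain of Nangue Tasse et al. (2022), which has five objects per episode.

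### 3.3 Transfer between tasks

Our first main result shows that fast generalisation does not lead to short expressions, even when each task has a short description.

**Theorem 1.** *For every $\delta\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all integers $N$ with $n\le N\le2^{cn}$. There are $n$ goals with uniform $\mu$, a collection of $O_\delta(\log^2n\,\log N)$ base tasks, and a set $\mathcal F$ of at least $N$ conjunctive tasks such that:*

*(i) If tasks are drawn independently and uniformly from $\mathcal F$, then with probability at least $1-1/n$ the library of SOPGOL spans all $2^n$ tasks after $\lceil16\log n\rceil$ draws.*

*(ii) For every $T\in\mathcal F$, every SOP over $\mathcal F\setminus\{T\}$ with at most $cn/\log N$ literals has error at least $1/2-\delta$ on $T$.*

Take $N$ polynomial in $n$. A designed library of $O(\log^3n)$ tasks then describes every member of $\mathcal F$ with one term. By part (i), SOPGOL stores $O(\log n)$ tasks and can describe every task with $O(n\log n)$ literals, using one term for each desirable goal.

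Part (ii) says that no method of simplification reduces this below $\Omega(n/\log n)$ for a task outside the library. This remains so if the agent has stored every other task and accepts an error of 49%. The task that follows $j$ draws is new with probability at least $1-j/N$, so the problem persists for a long lifetime.

### 3.4 Generalisation over a task sequence

We now bound the number of tasks learned over a lifetime. As in Theorem 2 of Nangue Tasse et al. (2022), the sequence of tasks need not come from a stationary distribution.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$.*

*(i) There are constants $c,C,t_0>0$, depending only on $\epsilon$, such that whenever $t_0\le t\le2^{\sqrt m}$,*
$$c\,\frac{m}{\log^2t}\;\le\;\log N_\epsilon(m,t)\;\le\;C\,\frac{m\log\log t}{\log^2t}.$$

*(ii) For every fixed $a\ge3$, the least $t$ with $N_\epsilon(m,t)\le m^a$ is $2^{\Theta(\sqrt m)}$ as $m\to\infty$.*

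*Both upper bounds remain valid if every expression must also satisfy $T_\phi\subseteq T$.*

The library and the expressions therefore cannot both have polynomial size. With polynomially many terms, the agent may have to learn $2^{\Omega(m/\log^2m)}$ tasks, out of at most $2^m$. In the other direction, a polynomial library does give a large saving. The base tasks can distinguish $2^m$ kinds of goal, but $O(m^2/\epsilon^3)$ learned tasks suffice for expressions with $2^{O(\sqrt m/\epsilon)}$ terms (Lemma 3).

The lower bound uses conjunctions that share few base tasks. To guarantee that a goal satisfies a new conjunction, a term must combine many old ones. Each of these roughly halves the probability of the term, so exponentially many terms are needed. Negated tasks do not help, because removing a property from an object never makes a false conjunction true.

The upper bound has two stages. A few tasks first divide the goals into cells, on which all but a small part of any new conjunction is known to hold. That part is then split into pieces, and each piece is certified by an earlier task chosen from a short list.

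The upper bound in part (i) has the right order when $t$ is constant. By part (ii), it also has the right order when $\log t$ is a small constant multiple of $\sqrt m$. We have not determined whether the factor $\log\log t$ is needed in between.

## 4 OTHER FORMS OF EXPRESSION

Theorems 1 and 2 concern sums of products, the form that SOPGOL uses. Two consequences of known techniques show what a change of form can achieve. The first is the elimination algorithm of Valiant (1984), with goals playing the role of concepts and tasks the role of examples.

**Proposition 2.** *For every sequence of conjunctive tasks, an agent can learn at most $m/\epsilon$ of them and describe every task, with error at most $\epsilon$, by a conjunction of at most $m$ disjunctions of library tasks.*

For conjunctive tasks, searching over products of sums can thus shorten expressions from $2^{\Omega(\sqrt m)}$ terms to $m^2/\epsilon$ literals. Beyond conjunctions, no fixed depth is enough. This follows from sparse parity generators (see Mossel et al., 2006) and a theorem of Braverman (2010).

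**Proposition 3.** *Fix integers $a,d\ge1$ and $\delta\in(0,1/2)$. There is $\beta>0$ such that, for all large $m$, there are a goal distribution, $m$ base tasks and $m^a$ tasks with the following properties. Each task is a function of at most $4a+4$ base tasks. On each task, every expression over the other tasks with depth $d$ and size at most $2^{m^\beta}$ has error at least $1/2-\delta$.*

## 5 RELATED WORK

Value function composition has been studied under several assumptions on rewards and dynamics (Todorov, 2009; Barreto et al., 2017; Van Niekerk et al., 2019). The closest work to ours is that of Nangue Tasse et al. (2022), who bound the library size when expressions have unrestricted length. Terrés-Caballero & van Hoof (2026) show that in deterministic environments two extended value functions suffice for acting, once the desirable goals are listed explicitly. Their method yields no description in terms of earlier tasks, and our lower bounds do not restrict it. Balcan et al. (2015) study lifelong learning of conjunctions with shared structure, where the learner may construct its own features.

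The size of approximate sums of products has been studied for functions of a fixed set of independent variables. O'Donnell & Wimmer (2007) separate the two forms of depth-two expression exponentially, and Blais & Tan (2015) give bounds for arbitrary functions. In our problem the variables are themselves tasks. There may be exponentially many of them, and each must be hard to express in terms of all the others. The parity construction behind Proposition 3 gives polynomially many such tasks. Our construction gives exponentially many, each a single term, and comes with a nearly matching upper bound.

Our proofs borrow several ideas. The lower bound uses sets with small intersections and conditions on the coordinates outside one of them, following Nisan & Wigderson (1994). Their argument requires a function that is hard for the class of tests. A conjunction is as easy as possible for sums of products, so we use monotonicity instead. The polynomial set system is due to Kautz & Singleton (1964).

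The first stage of our upper bound follows the shrinking step in the disjointness protocol of Babai et al. (1986), where a square root also appears. Splitting a set into small pieces is standard for cover-free families (Ruszinkó, 1994; Füredi, 1996), whose classical bounds differ by the same logarithmic factor as ours. The additional work here is to cover most *goals* of a task with few terms, using only tasks that arrived earlier.

## 6 CONCLUSION

We have bounded the number of tasks that a lifelong agent must learn in order to describe conjunctive tasks by short sums of products of the tasks it has received. With a polynomial library and fixed error, the worst-case number of terms is exponential in the square root of the number of base tasks. These results are asymptotic, and are consistent with the readable expressions observed in domains with few goals. They show that interpretability at scale needs either further assumptions on the tasks, a designed library, or a different form of expression.

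## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof for Proposition 1

*Proof.* **(i):** Let $r_{\text{MIN}}=0$ and $r_{\text{MAX}}=1$. For each goal $g$, add a state $s_g$, which is the initial state with probability $\mu(g)$. The action *pick* moves from $s_g$ to $g$ with reward $0$. The action *wait* stays at $s_g$ with reward $\gamma(1-\gamma)/2$.

Waiting forever returns $\gamma/2$. Picking returns $\gamma$ if $g$ is desirable and $0$ otherwise. The unique optimal action is therefore *pick* if $g$ is desirable and *wait* otherwise. Since $\pi_\phi$ is optimal for $T_\phi$, it picks exactly when $g\in T_\phi$. It loses $\gamma/2$ on $T$ if $g\in T\triangle T_\phi$, and nothing otherwise.

**(ii):** Since $T_\phi\subseteq T$, we have $V_T^{\pi_\phi}\ge V_{T_\phi}^{\pi_\phi}=V^*_{T_\phi}$. The returns of a trajectory under $T$ and $T_\phi$ differ by at most $r_\Delta$, and are equal unless it ends in $T\setminus T_\phi$. The loss is hence at most
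$$r_\Delta\sum_{g\in T\setminus T_\phi}\Pr[g\text{ is reachable}]\le\kappa\, r_\Delta\,\mu(T\setminus T_\phi),$$
because the reachability probabilities of all goals sum to at most $\kappa$. □

### A.2 Proofs for Theorem 1

For an integer $\tau\ge1$, let $\nu_\tau$ be the distribution on $\{0,1\}^m$ whose coordinates independently equal $1$ with probability $2^{-1/\tau}$. Take $B_i=\{x:x_i=1\}$, so that $\nu_\tau(T_A)=2^{-|A|/\tau}$.

**Lemma 1.** *Let $w\ge1$ be an integer and $\alpha\in(0,1]$. Let $\mathcal H$ be a family of $\tau$-element subsets of $[m]$, any two of which share at most $\alpha\tau/w$ elements. Let $A\in\mathcal H$, and let $\phi$ be an SOP with at most $t$ terms over $\{T_{A'}:A'\in\mathcal H\setminus\{A\}\}$. Then, under $\nu_\tau$,*
$$\operatorname{err}(\phi,T_A)\ge\tfrac12-\alpha-t\,2^{-w/2}.$$

*Proof.* Call a term *heavy* if at least $w$ distinct tasks occur in it without negation. The union of $w$ members of $\mathcal H$ has size at least
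$$w\tau-\binom w2\frac{\alpha\tau}{w}\ge\frac{w\tau}2.$$
A heavy term therefore has probability at most $2^{-w/2}$. Deleting all heavy terms gives an SOP $\phi'$ whose error differs from that of $\phi$ by at most $t2^{-w/2}$.

Condition on all coordinates outside $A$. Among the remaining points, $T_A$ contains only the point $x^+$ that equals $1$ on all of $A$. This point has conditional probability $1/2$. If $\phi'$ rejects $x^+$, then its conditional error is at least $1/2$.

Otherwise, some term of $\phi'$ accepts $x^+$. Let $J$ be the union of $A\cap A'$ over the unnegated tasks $T_{A'}$ in this term. There are fewer than $w$ of them, so $|J|\le\alpha\tau$. Let $x$ be any remaining point that equals $1$ on $J$. Then:

- Each unnegated task of the term is true at $x$, because $x$ agrees with $x^+$ on its coordinates.
- Each negated task of the term is false at $x$, because it is monotone, it is false at $x^+$, and $x\le x^+$.

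So the term accepts all such $x$. These points have conditional probability $2^{-|J|/\tau}\ge2^{-\alpha}\ge1-\alpha$, and all of them except $x^+$ are errors. The conditional error is thus at least $1/2-\alpha$.

Averaging over the coordinates outside $A$ gives $\operatorname{err}(\phi',T_A)\ge1/2-\alpha$. □

The next lemma is the usual greedy construction of a code, made invariant under translation.

**Lemma 2.** *For integers $q>6$ and $\tau\ge1$, there is a family of at least $2^{6\tau/q}$ subsets of a set of size $q\tau$, each of size $\tau$, any two of which share fewer than $6\tau/q$ elements. The family can be partitioned into classes of $q$ pairwise disjoint sets.*

*Proof.* Identify a word $u\in\mathbb Z_q^\tau$ with the set $\{(j,u_j):j\in[\tau]\}$. Let $k=\lceil6\tau/q\rceil\le\tau$, and say that two words *clash* if they agree in at least $k$ positions. The fraction of words that clash with a given word is at most
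$$\binom\tau kq^{-k}\le\Big(\frac{e\tau}{kq}\Big)^k\le2^{-k}.$$

Take a maximal set of words that is closed under adding a constant to all positions, and in which no two distinct words clash. If some word clashed with no member, then neither would any of its $q$ translates. These translates agree with one another nowhere, so they could all be added, contradicting maximality.

Every word therefore clashes with a member, and there are at least $2^k$ members. The classes are the sets of translates. □

*Proof of Theorem 1.* Set
$$\alpha=\frac\delta3,\qquad c=\frac{\alpha^2}4,\qquad w=\Big\lceil2\log\frac n\alpha\Big\rceil,\qquad q=\Big\lceil\frac{6w}\alpha\Big\rceil,\qquad\tau=\Big\lceil\frac{q\log N}6\Big\rceil.$$
Then $m=q\tau=O_\delta(\log^2n\log N)$, and $72\log n\le q\le n$ for large $n$. Take the family of Lemma 2 and discard whole classes to obtain a family $\mathcal H$ with $N\le|\mathcal H|\le2N$. Its intersections have size at most $\alpha\tau/w$.

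Give each of $n$ goals an independent label drawn from $\nu_\tau$. A goal belongs to $B_i$ if coordinate $i$ of its label is $1$. Let $\mathcal F=\{T_A:A\in\mathcal H\}$. We show that the labels satisfy each part with probability tending to $1$, so that some choice satisfies both.

**(i):** Fix two goals and a class. The $q$ tasks in the class use disjoint coordinates, and each has probability $1/2$. They therefore separate the two goals independently, each with probability $1/2$. Call the class *bad* if fewer than $q/4$ of them do so. By Hoeffding's inequality, this has probability at most $e^{-q/8}\le n^{-9}$.

By Markov's inequality, at least half of the classes are bad with probability at most $2n^{-9}$. A union bound shows that, with probability tending to $1$, every pair of goals is separated by at least one eighth of the tasks.

Fix such labels, and draw $K=\lceil16\log n\rceil$ tasks. Since $(7/8)^{16}<1/8$, the probability that some pair is separated by none of them is at most $n^2(7/8)^K\le1/n$. Tasks that separate all pairs span every subset of $\mathcal G$. The library of SOPGOL spans every task drawn so far, so it then spans every subset too.

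**(ii):** Let $L=\lfloor cn/\log N\rfloor$, so that $1\le L\le n$. An SOP containing the empty term can be replaced by that term alone. After this replacement, every SOP with at most $L$ literals has at most $n$ terms. By Lemma 1, if it does not use $T_A$, then its error on $T_A$ under $\nu_\tau$ is at least $1/2-2\alpha$. By Hoeffding's inequality, its error on the sampled goals is below $1/2-3\alpha$ with probability at most $e^{-2\alpha^2n}$.

Each literal is specified by a task, a sign, and whether it ends a term. The number of pairs consisting of a target and an SOP is hence at most
$$2N\big((8N+1)^L+1\big)\le N^{4L}\le2^{\alpha^2n}.$$
The union bound $2^{\alpha^2n}e^{-2\alpha^2n}$ tends to $0$, which proves the error bound. Applying it to single literals shows that distinct members of $\mathcal H$ give distinct tasks. Thus $|\mathcal F|=|\mathcal H|\ge N$. □

### A.3 Proofs for Theorem 2

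For each conjunctive task $T$, fix a set $A(T)\subseteq[m]$ with $T=T_{A(T)}$.

**Lemma 3.** *Let $w\ge1$ be an integer and $\epsilon\in(0,1)$. Consider a sequence of conjunctive tasks in which no member $T$ has an SOP $\phi$ over its predecessors with at most $2^{20w/\epsilon}$ terms, $T_\phi\subseteq T$ and $\mu(T\setminus T_\phi)\le\epsilon$. The length of the sequence is at most*
$$\frac{576\,w^2}{\epsilon^3}\,(ew^2)^{\lceil m/w^2\rceil}.$$

*Proof.* Let $\eta=\epsilon/4$, $b=\lceil m/w^2\rceil$ and $I=\lceil\log(w/\eta)\rceil$. Let $R$ be the number of subsets of $[m]$ of size at most $b$, so that $R\le(em/b)^b\le(ew^2)^b$. We go through the sequence in order and maintain some records, which are used only in the analysis.

**Step 1: anchors.** Some tasks are designated *anchors*. Initially there are none. For a goal $g$, let
$$K(g)=\bigcup\{A(S):S\text{ is an anchor and }g\in S\}.$$
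Then $g\in B_i$ for every $i\in K(g)$. The next task $T$ becomes an anchor if
$$\mu\{g\in T:|A(T)\setminus K(g)|>wb\}>\eta.\tag{1}$$
This increases $\mathbb E_\mu|K(g)|$ by more than $\eta wb\ge\eta m/w$. The expectation never exceeds $m$, so there are at most $w/\eta$ anchors.

The anchors split the other tasks into at most $2w/\eta$ consecutive *epochs*. During an epoch, group the goals into *cells* according to which anchors contain them. There are at most $2^{w/\eta}$ cells, and each is denoted by a term over the anchors. The set $K(g)$ is constant on each cell $C$, and we write it as $K(C)$. We ignore cells of probability zero.

**Step 2: lists.** For every cell $C$, set $U\subseteq[m]$ with $|U|\le b$, and level $i\in[I]$, keep a list $\mathcal L(C,U,i)$. It will contain only tasks $S$ with $U\subseteq A(S)$. All lists are empty at the start of an epoch.

Let $T$ be the next task of the epoch. Call $C$ *narrow* if $|A(T)\setminus K(C)|\le wb$. For each narrow cell, partition $A(T)\setminus K(C)$ into possibly empty pieces $U_1,\dots,U_w$ of size at most $b$. Call a narrow cell *active* if, for some $j\in[w]$ and $i\in[I]$,
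$$\mu\Big(T\setminus\bigcup\mathcal L(C,U_j,i)\;\Big|\;C\Big)>2^{-i}.\tag{2}$$
After classifying all cells, append $T$ to one list satisfying (2) in each active cell.

Each addition to a list of level $i$ increases the conditional probability of its union by more than $2^{-i}$. Such a list therefore has fewer than $2^i$ members. It follows that
$$\Psi:=\sum_C\mu(C)\sum_{U,i}|\mathcal L(C,U,i)|\le R\,2^{I+1}\le\frac{4Rw}\eta.\tag{3}$$
Processing $T$ increases $\Psi$ by the total probability of its active cells.

**Step 3: the active cells have total probability greater than $\eta$.** Suppose that they do not. We construct an SOP for $T$ that contradicts the hypothesis, using the lists as they were before $T$ was appended.

Let $M=\lfloor2w/\eta\rfloor$. For each narrow inactive cell $C$, include in $\phi$ every term
$$C\wedge S_1\wedge\dots\wedge S_w\qquad\text{with }S_j\in\mathcal L(C,U_j,i_j)\text{ and }i_1+\dots+i_w\le M.$$
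A goal accepted by this term lies in $B_i$ for every $i\in K(C)\cup U_1\cup\dots\cup U_w$. This set contains $A(T)$, so $T_\phi\subseteq T$.

There are at most $\binom Mw\le2^M$ choices of levels. For each, there are at most $2^{i_1+\dots+i_w}\le2^M$ choices of tasks. The number of terms is therefore at most
$$2^{w/\eta}\,4^M\le2^{5w/\eta}=2^{20w/\epsilon}.$$

To bound the error, fix a narrow inactive cell $C$. For $g\in T\cap C$, let $\ell_j(g)$ be the least $i$ with $g\in\bigcup\mathcal L(C,U_j,i)$, or $I+1$ if there is none. Set $\ell_j(g)=0$ for $g\in C\setminus T$. Since (2) fails for every $j$ and $i$,
$$\mu(\ell_j>i\mid C)\le2^{-i}\qquad\text{for }0\le i\le I,$$
where the case $i=0$ is trivial. Summing over $i$ gives $\mathbb E[\ell_j\mid C]\le2$. A union bound and Markov's inequality now give
$$\mu(\ell_j=I+1\text{ for some }j\mid C)\le w2^{-I}\le\eta,\qquad\mu\Big(\sum_j\ell_j>M\;\Big|\;C\Big)\le\frac{2w}{M+1}\le\eta.$$
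Every other goal of $T\cap C$ is accepted by a term with $i_j=\ell_j(g)$.

Thus $\phi$ misses probability at most $2\eta$ in narrow inactive cells. It misses at most $\eta$ in active cells, by assumption. It misses at most $\eta$ in cells that are not narrow, because (1) fails. Hence $\mu(T\setminus T_\phi)\le4\eta=\epsilon$, which is the required contradiction.

**Step 4: counting.** By Step 3, each task in an epoch increases $\Psi$ by more than $\eta$. By (3), an epoch has at most $4Rw/\eta^2$ tasks. The length of the sequence is at most
$$\frac w\eta+\frac{2w}\eta\cdot\frac{4Rw}{\eta^2}\le\frac{9Rw^2}{\eta^3}=\frac{576Rw^2}{\epsilon^3}.\qquad\square$$

*Proof of Theorem 2.* Let $\alpha=(1/2-\epsilon)/3$, so that $1/2-2\alpha>\epsilon$. If $t\ge2^{20w/\epsilon}$, then Lemma 3 applies to every hard sequence, whether or not expressions must satisfy $T_\phi\subseteq T$.

**(i):** For the upper bound, take $w=\lfloor\epsilon\log t/20\rfloor$. This is $\Theta_\epsilon(\log t)$ when $t_0$ is large. Lemma 3 gives
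$$\log N_\epsilon(m,t)\le\log\frac{576w^2}{\epsilon^3}+\Big\lceil\frac m{w^2}\Big\rceil\log(ew^2)=O_\epsilon\Big(\frac{m\log\log t}{\log^2t}\Big),$$
where the last step uses $m\ge\log^2t$.

For the lower bound, take $w=\lceil2\log(t/\alpha)\rceil$, $q=\lceil6w/\alpha\rceil$ and $\tau=\lfloor m/q\rfloor$. We have $q=O_\epsilon(\log t)$, so $q\le\log^2t\le m$ when $t_0$ is large. Hence $\tau\ge m/(2q)$.

Lemma 2 gives at least $2^{3m/q^2}$ subsets of $[m]$ of size $\tau$, with intersections of size at most $\alpha\tau/w$. By Lemma 1, every SOP with at most $t$ terms for one of the corresponding tasks, over the others, has error at least $1/2-2\alpha>\epsilon$. These tasks form a hard sequence in any order. Therefore $\log N_\epsilon(m,t)\ge3m/q^2=\Omega_\epsilon(m/\log^2t)$.

**(ii):** For the upper bound, take $w=\lceil\sqrt m\rceil$ and $t=\lceil2^{20w/\epsilon}\rceil$. Lemma 3 gives $N_\epsilon(m,t)=O(m^2/\epsilon^3)$, which is at most $m^a$ for large $m$.

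For the lower bound, choose a prime $q\in[\sqrt m/2,\sqrt m]$ by Bertrand's postulate, and let $k=\lceil2a\rceil$. Identify $\mathbb F_q^2$ with a subset of $[m]$. Let $\mathcal H$ consist of the graphs of all polynomials over $\mathbb F_q$ of degree at most $k$. Each graph has $\tau=q$ points, and any two share at most $k$. For large $m$,
$$|\mathcal H|=q^{k+1}\ge(\sqrt m/2)^{2a+1}>m^a.$$

Lemma 1 applies with $w=\lfloor\alpha q/k\rfloor$. It shows that these tasks form a hard sequence whenever $t\le\alpha2^{w/2}$. Hence $N_\epsilon(m,t)\le m^a$ requires $t>\alpha2^{w/2}=2^{\Omega(\sqrt m)}$. □

### A.4 Proofs for Propositions 2 and 3

*Proof of Proposition 2.* The agent learns a task only when no expression of the stated form has error at most $\epsilon$. Let $K(g)$ be the union of $A(S)$ over all library tasks $S$ containing $g$. For a new task $T$, consider
$$\psi=\bigwedge_{i\in A(T)}\ \bigvee_{S:\,i\in A(S)}S,$$
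where $S$ ranges over the library. Then $T_\psi=\{g:A(T)\subseteq K(g)\}\subseteq T$.

If $T$ is learned, then $\mu(T\setminus T_\psi)>\epsilon$, and $K(g)$ grows for every $g\in T\setminus T_\psi$. Each learned task thus increases $\mathbb E_\mu|K(g)|$ by more than $\epsilon$. This can happen at most $m/\epsilon$ times. □

*Proof of Proposition 3.* We use the following theorem of Braverman (2010). For every $D$ there is $C_D$ such that the following holds for each circuit of depth $D$ and size $s\ge2$, with AND and OR gates of unbounded fan-in and with negations. Its acceptance probabilities under uniform bits and under any $(\log(s/\delta))^{C_D}$-wise independent uniform bits differ by at most $\delta$.

Let $\mathcal G=\mathbb F_2^m$ with uniform $\mu$, let $B_i=\{x:x_i=1\}$, and set $\ell=4a+4$. Choose $m^a$ independent vectors, each the sum of $\ell$ independent uniformly random unit vectors.

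A given set of $j$ vectors sums to zero only if its $j\ell$ chosen indices can be matched into equal pairs. This has probability at most $(j\ell/m)^{j\ell/2}$, which is at most $m^{-j(a+1)}$ when $j\ell\le\sqrt m$. There are at most $m^{aj}$ such sets, and $\sum_{j\ge1}m^{-j}<1$. So there is a choice in which any $\lfloor\sqrt m/\ell\rfloor$ of the vectors are linearly independent.

For each chosen vector $v$, take the task $\{x:\langle v,x\rangle=1\}$, which depends on at most $\ell$ base tasks. The values of these tasks at a random goal are $\lfloor\sqrt m/\ell\rfloor$-wise independent uniform bits.

Let $T$ be one of the tasks, and let $\phi$ be an expression over the others with depth $d$ and size $s\le2^{m^\beta}$. The event $\phi\ne T$ is computed from these bits by a circuit of depth at most $d+2$ and size $O(s)$. Under fully independent bits it has probability exactly $1/2$. For $\beta<1/(2C_{d+2})$ and large $m$, Braverman's theorem therefore gives $\operatorname{err}(\phi,T)\ge1/2-\delta$. □
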